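# A Short Proof of the Concavity Characterization of Proportional Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When web publishers compete for exposure, the ranking rule determines whether their learning settles down. Madmon, Pipano, Reinman and Tennenholtz showed that a proportional ranking function induces concave games, or equivalently socially-concave games, exactly when its activation function is concave. We give a short, self-contained proof of their theorem, including its clause on strict concavity, without taking a derivative. The main observation is that the activation function is itself a pointwise limit of rescaled utilities, and so inherits their concavity.

## 1 Introduction

A search engine divides its users' attention among publishers, and the publishers respond by editing their documents. The designer of the ranking rule would like this process to reach an equilibrium. A natural behavioral assumption is that publishers have no *regret*: in the long run, each does as well as she would have done with her best fixed document.

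Madmon et al. (2025) studied this question for *proportional ranking functions*. Such a rule gives weight $g(t)$ to a document at distance $t$ from the query, and shares exposure in proportion to the weights. Their main theorem states that the induced games are all concave, or all socially-concave, precisely when $g$ is concave. Social concavity in turn makes no-regret play converge on average.

**Our contribution.** We give a simpler proof of this theorem. The original proof of necessity selects a point $\hat a$ with $g''(\hat a)>0$ and takes more than $1+2g'(\hat a)^2/(g''(\hat a)g(0))$ publishers. It then computes and bounds the second derivative of a utility. We replace this calculation by one limit. In a suitable sequence of $n$-publisher games,

$$n\,u_1(t,0,\dots,0)\longrightarrow g(t)/g(0),$$

and a limit of concave functions is concave. The original proof also treats strict concavity by a second chain of composition arguments. We obtain it from ordinary concavity by halving the penalties.

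The whole theorem then becomes one cycle of four short implications, with no auxiliary lemma or imported theorem. The cycle also supplies the "only if" half of the strict clause. The original counterexample does not cover that half, because its distance $|a-b|$ is not strictly bi-convex.

### 1.1 Related work

One line of research asks when strategic publishers converge under better-response dynamics. Ben-Porat et al. (2019) proved convergence under the probability ranking principle, and Dekel et al. (2026) studied the question for generative search, including proportional rules. The closest work to ours is Madmon et al. (2025), to whom the model and the theorem are due. We know of no proof of the equivalence other than theirs. We also keep their idea of facing one publisher with many rivals placed at the query. Rescaling her share by $n$ is the familiar large-market approximation, in which one agent has a negligible effect on the aggregate (e.g., Dixit and Stiglitz, 1977).

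A second line concerns learning in the concave games of Rosen (1965). Even-Dar et al. (2009) introduced socially-concave games, and proved that they are concave and that no-regret play converges in them on average. We reproduce both short arguments. Mirrokni et al. (2009, Lemma 1) proved that all-pay proportional allocation with concave weights is socially-concave. Our sufficiency step, like that of Madmon et al., is the same composition argument, and we claim no novelty for it. The softmax example in §4 is related to Yao et al. (2024, Appendix C), whose condition for a unique equilibrium holds when the exponential of the relevance score is concave.

## 2 Preliminaries

**Game theory.** Each player $i\in N=\{1,\dots,n\}$ picks $x_i$ from a compact convex set $X_i$ and receives $u_i(x)$, where $x=(x_i,x_{-i})$ lists all the choices. A profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if nobody can gain more than $\varepsilon$ by changing only her own action.

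**No-regret dynamics.** For profiles $x^{(1)},\dots,x^{(T)}$, put

$$\mathrm{Reg}_i^T=\max_{y_i\in X_i}\sum_{t=1}^T\Big(u_i(y_i,x^{(t)}_{-i})-u_i(x^{(t)})\Big).$$

Play has *no regret* if $\mathrm{Reg}_i^T\le o(T)$ for every $i$.

**Concave games.** We call a game *(strictly) concave* when each $u_i$ is (strictly) concave in $x_i$ for every $x_{-i}$.

**Definition 1** (Even-Dar et al., 2009). A game is *socially-concave* when it satisfies two conditions:

- **A1.** For some positive weights $\alpha_i$ summing to $1$, the function $\sum_i\alpha_iu_i$ is concave in $x$.
- **A2.** Each $u_i$ is convex in $x_{-i}$ for every $x_i$.

## 3 The model

Documents and information needs are points of $[0,1]^k$. They are compared by a *semi-metric* $d$ with values in $[0,1]$, that is, a symmetric function vanishing exactly on the diagonal. We call $d$ *(strictly) bi-convex* when it is (strictly) convex in each argument separately.

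A *publishers' game* consists of a number of publishers $n$, a dimension $k$, a bi-convex semi-metric $d$, a ranking function $r$, a distribution $P^*$ of information needs, initial documents $x_0^i$, and penalty factors $\lambda_i>0$. The function $d(\cdot,b)$ must be twice differentiable whenever $b$ is an initial document or lies in the support of $P^*$. Publisher $i$ chooses $x_i\in[0,1]^k$ and receives

$$u_i(x)=\mathbb E_{x^*\sim P^*}\big[r_i(x;x^*)\big]-\lambda_i\,d(x_i,x_0^i).$$

**Definition 2.** A ranking function $r$ *induces* concave (socially-concave) games when all publishers' games that use $r$ have that property, whatever their other components.

**Definition 3.** Let $g:[0,1]\to(0,\infty)$ be strictly decreasing and twice differentiable. The *proportional ranking function* (PRF) with *activation* $g$ is

$$r_i(x;x^*)=\frac{g(d(x_i,x^*))}{\sum_{j=1}^n g(d(x_j,x^*))}.$$

## 4 Main result

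We state the theorem with its strict clause as a fourth condition.

**Theorem 1** (Madmon et al., 2025, Theorem 2). *For a PRF $r$ with activation $g$, these conditions are equivalent:*

- **I.** *$g$ is concave.*
- **II.** *$r$ induces concave games.*
- **III.** *$r$ induces socially-concave games.*
- **IV.** *Every publishers' game that uses $r$ and a strictly bi-convex $d$ is strictly concave.*

The proof, in Appendix B.1, follows the cycle I ⇒ III ⇒ II ⇒ IV ⇒ I. The first two steps are the known arguments credited in §1.1. The third halves the penalties, and the fourth takes the limit described in the introduction.

The theorem yields the convergence guarantee of Madmon et al., proved in Appendix B.2.

**Corollary 1.** *Consider a publishers' game whose PRF has a concave activation. For any sequence of play, the average $\hat x=\frac1T\sum_t x^{(t)}$ is an $\varepsilon$-NE with $\varepsilon=\frac1T\sum_i\mathrm{Reg}_i^T$. Under no-regret play, $\varepsilon\to0$.*

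**A fixed semi-metric.** Madmon et al. phrase I ⇔ IV as an equivalence that holds if $d$ is strictly bi-convex. Condition IV ranges over all such $d$, in keeping with Definition 2. This is the only tenable reading: for a single $d$ fixed in advance, concavity of $g$ is sufficient but need not be necessary. The same cycle identifies the correct condition for the distance used in their experiments (Appendix B.3).

**Proposition 1.** *Fix $k$ and $d(a,b)=\|a-b\|_2^2/k$. When restricted to games with this $d$, each of II, III and IV is equivalent to concavity of $s\mapsto g(s^2)$ on $[0,1]$. For the non-concave softmax activation $g(t)=e^{-\beta t}$ with $\beta>0$, they hold exactly when $\beta\le\frac12$.*

## 5 Discussion

The proof explains why the criterion is concavity of $g$. With few publishers, normalizing the weights adds concavity, which can mask a non-concave activation. With many publishers, the normalization is nearly independent of any one document, and a publisher's exposure is nearly a multiple of $g$. Derivatives play no role. The smoothness of $g$ is used only through continuity, and to ensure that the games we construct belong to the model.

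## A Limitations

Like the original proof, ours uses arbitrarily many publishers. This cannot be avoided. Given $M\ge2$, the activation $g(t)=(2-t)/(2M+t)$ is strictly convex and at most $1/M$. In a game with $2\le n\le M$, a publisher's rivals therefore have total weight $c\in(0,1)$ at each information need. Her exposure at distance $t$ is

$$\frac{g(t)}{c+g(t)}=1-c(2M+t)\cdot\frac{1}{2Mc+2-(1-c)t}.$$

The subtracted term is a product of two positive, increasing, convex functions, so it is increasing and convex. Her exposure is thus concave and decreasing in $t$, hence concave in her document. All games with this activation and at most $M$ publishers are concave, although $g$ is not.

## B Proofs

### B.1 Proof of Theorem 1

**I ⇒ III.** Exposures sum to one, so $\sum_iu_i=1-\sum_i\lambda_id(x_i,x_0^i)$ is concave. This is A1 with equal weights.

For each $x^*$, the function $W(x)=\sum_jg(d(x_j,x^*))$ is concave, because $g$ is concave and decreasing and $d(\cdot,x^*)$ is convex. Since $W>0$, its reciprocal is convex. Once $x_i$ is fixed, $r_i(x;x^*)$ is a positive constant times $1/W$, and the penalty of $i$ is constant. Averaging over $x^*$ gives A2.

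**III ⇒ II.** Write

$$\alpha_iu_i=\sum_j\alpha_ju_j-\sum_{j\ne i}\alpha_ju_j.$$

As functions of $x_i$, the first sum is concave by A1 and the second is convex by A2.

**II ⇒ IV.** Given a game with strictly bi-convex $d$, let $\tilde u_i$ be the utilities when every penalty factor is halved. By II, $\tilde u_i$ is concave in $x_i$. Hence $u_i=\tilde u_i-\frac{\lambda_i}{2}d(x_i,x_0^i)$ is strictly concave in $x_i$.

**IV ⇒ I.** Take $n\ge2$ publishers on $[0,1]$, with all initial documents and the only information need at $0$. Set

$$\lambda_i=\frac1{n^2},\qquad d_n(a,b)=\Big(1-\frac1n\Big)|a-b|+\frac1n(a-b)^2.$$

Here $d_n$ is a strictly bi-convex semi-metric with values in $[0,1]$, and $d_n(\cdot,0)$ is a polynomial on $[0,1]$. So IV applies, and

$$n\,u_1(t,0,\dots,0)=\frac{n\,g(d_n(t,0))}{g(d_n(t,0))+(n-1)\,g(0)}-\frac{d_n(t,0)}{n}$$

is concave in $t\in[0,1]$. As $n\to\infty$ we have $d_n(t,0)\to t$, so by continuity of $g$ the right side tends to $g(t)/g(0)$. A pointwise limit of concave functions is concave, and therefore $g$ is concave. ∎

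### B.2 Proof of Corollary 1

This is the argument of Even-Dar et al. (2009). The step I ⇒ III shows that A2 holds and that $U=\sum_ju_j$ is concave. For any profile $y$, apply A2, then the definition of regret, then the concavity of $U$:

$$\sum_ju_j(y_j,\hat x_{-j})\le\frac1T\sum_{t}\sum_ju_j(y_j,x^{(t)}_{-j})\le\frac1T\sum_tU(x^{(t)})+\varepsilon\le U(\hat x)+\varepsilon.$$

Take $y=(y_i,\hat x_{-i})$. The terms with $j\ne i$ cancel, leaving $u_i(y_i,\hat x_{-i})\le u_i(\hat x)+\varepsilon$. The choice $y_i=\hat x_i$ shows that $\varepsilon\ge0$, so no regret gives $\varepsilon\to0$. ∎

### B.3 Proof of Proposition 1

Put $h(s)=g(s^2)$, a decreasing function, and follow the cycle of Appendix B.1 with $d$ fixed.

If $h$ is concave, then $g(d(a,x^*))=h(\|a-x^*\|_2/\sqrt k)$ is concave in $a$. This is the only consequence of I used in the first step, so III follows. The second and third steps do not change $d$, and they give III ⇒ II ⇒ IV.

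In the fourth step, work in $[0,1]^k$ and replace $d_n$ by $d$, which is smooth and strictly bi-convex. Let publisher 1 play $(s,\dots,s)$, which is at distance $s^2$ from the origin. Her rescaled utility is concave in $s$ and tends to $h(s)/g(0)$, so $h$ is concave.

Finally, for $g(t)=e^{-\beta t}$ we have $h''(s)=2\beta(2\beta s^2-1)e^{-\beta s^2}$. This is nonpositive throughout $[0,1]$ exactly when $\beta\le\frac12$. ∎
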